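\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newenvironment{proof}{\begin{trivlist}
                       \item[]{\bf Proof.}
                       \hspace{0cm}}{\hfill $\Box$
                       \end{trivlist}}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Ill-posed equations with a resolvent bound along a sequence:\\
the critical constant is $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $F$ be a $C^2$ operator in a real Hilbert space, with $F'$ and $F''$ bounded on bounded sets, such that $\|(F'(u)+a_nI)^{-1}\|\le c/a_n$ for all $u$ and for some sequence $a_n\searrow0$. Monotone operators satisfy this with $c=1$. For $c<\pi/2$ a Newton-type scheme is constructed which solves every solvable equation $F(u)=f$ stably. It converges in norm from any initial point, and no source condition is needed. For each $c>\pi/2$ there is a $C^\infty$ operator in this class for which no regularizing algorithm of any kind exists. If $F$ is also weakly closed, a variant of the scheme converges for every $c$. Lavrentiev's regularization, on which the known Newton schemes rest, can fail for every $c>1$.
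\end{abstract}

\section{Introduction}

We consider the equation
\begin{equation}
\label{eq}
F(u)=f
\end{equation}
in a real Hilbert space $H$, when only an element $f_\delta$ with $\|f_\delta-f\|\le\delta$ is available. The set of solutions is denoted by $\cN$. The operator $F:H\to H$ is twice continuously Fr\'echet differentiable, and $F'$, $F''$ are bounded on bounded sets. It need not be monotone. We assume instead that, for a constant $c\ge1$ and a sequence $0<a_n\searrow0$, the operators $F'(u)+a_nI$ are invertible and
\begin{equation}
\label{res}
\|(F'(u)+a_nI)^{-1}\|\le\frac{c}{a_n},\qquad \forall u\in H,\quad n\ge0.
\end{equation}

For monotone $F$, Hoang and Ramm \cite{HR} solve \eqref{eq} by applying one Newton step to each of the Lavrentiev equations $F(u)+a_nu=f_\delta$. Monotonicity serves two purposes in their proof. It gives \eqref{res} with $c=1$, which makes the Newton steps work, and it makes the regularized solutions converge to a solution of \eqref{eq}. The aim of this paper is to find out what can be done with \eqref{res} alone. The answer is as follows.

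\begin{enumerate}
\item If $c<\pi/2$, then \eqref{eq} is solvable if and only if the regularized solutions for exact data are bounded (Theorem~\ref{exist}). In that case a Newton-type scheme, which uses $c$ and $(a_n)$, converges in norm to a solution as $\delta\to0$, from any initial point (Theorem~\ref{main}). If $F$ is weakly closed, a variant of the scheme does so for every $c$.
\item For every $c>\pi/2$ there are a $C^\infty$ operator and a sequence $(a_n)$ satisfying \eqref{res} for which no regularizing algorithm exists. The solvability criterion also fails for such $c$ (Theorem~\ref{sharp}).
\item A new scheme is needed as soon as $c>1$. Lavrentiev's method can then fail for every choice of the parameter, even if the solution is unique (Theorem~\ref{lavr}).
\end{enumerate}

For example, suppose that for some $\kappa\in[0,1)$
\begin{equation}
\label{angle}
\langle F(u)-F(v),u-v\rangle\ge-\kappa\|F(u)-F(v)\|\,\|u-v\|,\qquad\forall u,v\in H.
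\end{equation}
Then $\|(F'(u)+aI)h\|\ge a\sqrt{1-\kappa^2}\,\|h\|$ for all $a>0$. Continuation from large $a$ gives invertibility, so \eqref{res} holds with $c=(1-\kappa^2)^{-1/2}$. Thus our scheme applies whenever the angle between $F(u)-F(v)$ and $u-v$ never exceeds $140^\circ$. Monotonicity means that it never exceeds $90^\circ$.

Bounds of type \eqref{res} are the ``spectral assumption'' of Ramm's Dynamical Systems Method \cite[Chapter 8]{R1}, and \cite{R2} asks how far Newton-type methods reach under such bounds. In \cite{R2,R3} the convergence of the regularized solutions is a hypothesis. The results of \cite{BK} under a resolvent bound are local and use source conditions. For linear operators Lavrentiev's method is well understood for every $c$; see \cite{Pl}. The global nonlinear theory assumes monotonicity \cite{HR,HKR,SS}, or a generalization which keeps the resolvents nonexpansive \cite{CP}. Tikhonov's method applies to weakly closed operators \cite{EKN}, but requires the global minimum of a nonconvex functional.

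The closest ideas come from metric fixed point theory; see \cite{GK}. Lifshitz \cite{L} proved that a self-map of a bounded closed convex subset of $H$ has a fixed point if all its iterates are $c$-Lipschitz with $c<\sqrt2$. Baillon \cite{Ba} gave a counterexample with $c=\pi/2$. Like Lifshitz, we decrease an asymptotic distance step by step. We get beyond $\sqrt2$ by measuring curves which avoid a ball, a device known from estimates for retractions onto spheres \cite{GK}. Baillon's map is the building block of our counterexample. The link between regularizability and Baire category is due to Vinokurov \cite{V}.

Two questions remain open here. One is the endpoint $c=\pi/2$. The other is the critical constant for the smaller class in which the resolvent bound holds for all $a>0$. Theorems~\ref{exist}, \ref{main} and~\ref{lavr} apply to that class, but Theorem~\ref{sharp} gives the bound only along a sequence.

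\section{Auxiliary and main results}

In this section \eqref{res} holds. Passing to a subsequence, we may assume that $a_{n+1}\le a_n/2$.

\subsection{Auxiliary results}

We use Hadamard's theorem (see, e.g., \cite[\S15]{D}): a $C^1$ map $\Phi$ of a Banach space into itself, with invertible derivative and $\sup_u\|\Phi'(u)^{-1}\|\le M$, is a diffeomorphism onto the space, and $\Phi^{-1}$ is $M$-Lipschitz. Hence, for every $x\in H$, the equation
\begin{equation}
\label{reg}
F(V)+a_n(V-x)=f
\end{equation}
has a unique solution $V=V_n(x)$, and
\begin{equation}
\label{basic}
\|v-V_n(x)\|\le\frac{c}{a_n}\|F(v)+a_n(v-x)-f\|,\qquad\forall v\in H.
\end{equation}
In particular, the map $V_n$ is $c$-Lipschitz, and
\begin{equation}
\label{fix}
\|V_n(z)-z\|\le\frac{c}{a_n}\|F(z)-f\|.
\end{equation}
Let $S_\epsilon:=\{z:\|F(z)-f\|\le\epsilon\}$, and define
$$
d(x):=\lim_{\epsilon\to0}\dist(x,S_\epsilon),\qquad
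\rho(x):=\sup_{n\ge0}\|V_n(x)-x\|.
$$
Both may be infinite. One has $d(x)\le\liminf\|z_m-x\|$ whenever $F(z_m)\to f$. If $d(x)<\infty$, there is a sequence with
\begin{equation}
\label{minseq}
F(z_m)\to f,\qquad\|z_m-x\|\to d(x).
\end{equation}
If $d$ is finite at one point, then it is finite everywhere and $1$-Lipschitz. Since $F$ is continuous, $d$ vanishes exactly on $\cN$.

\begin{lem}
\label{drho}
One has
\begin{equation}
\label{equiv}
d(x)\le\liminf_{n\to\infty}\|V_n(x)-x\|\le\rho(x)\le(1+c)d(x).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{reg}, $F(V_n(x))\to f$ along any subsequence on which $V_n(x)$ is bounded. This gives the first inequality. For the last one, let $d(x)<\infty$ and take $z_m$ from \eqref{minseq}. By \eqref{basic}, $\|z_m-V_n(x)\|\le c\|z_m-x\|+o(1)$ as $m\to\infty$. Now apply the triangle inequality.
\end{proof}

The next lemma is the source of the constant $\pi/2$. It shows that $V_n(x)-x$ is a descent direction for $d$ when $n$ is large.

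\begin{lem}
\label{descent}
Let $c<\pi/2$, $0<\beta<\cos c$, and $0<d:=d(x)<\infty$. Put $g_n:=V_n(x)-x$. For all sufficiently large $n$ one has $d/2\le\|g_n\|\le3d$ and
\begin{equation}
\label{desc}
d(x+tg_n)^2\le d^2-2t\beta d\|g_n\|+t^2\|g_n\|^2,\qquad\forall t\ge0.
\end{equation}
\end{lem}

\begin{proof}
The bounds on $\|g_n\|$ follow from \eqref{equiv}, since $1+c<3$.

If $\|p-x\|\le2d$, then $d(p)\le3d$ and $\rho(p)\le9d$. By \eqref{reg}, $V_n(p)\in S_{9da_n}$. Therefore
$$
\|V_n(p)-x\|\ge d_n:=\dist(x,S_{9da_n}),\qquad d_n\to d.
$$
Fix $n$ so large that $d_n>0$ and $cd/d_n<\arccos\beta$. Take $z_m$ from \eqref{minseq} with $\|z_m-x\|\le2d$. The curve
$$
s\mapsto V_n\big(x+s(z_m-x)\big)-x,\qquad0\le s\le1,
$$
has length at most $c\|z_m-x\|$ and stays at distance at least $d_n$ from the origin. Its radial projection onto the unit sphere thus has length at most $c\|z_m-x\|/d_n$. This number bounds the angle between the endpoints $g_n$ and $V_n(z_m)-x$.

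By \eqref{fix}, $V_n(z_m)-z_m\to0$ as $m\to\infty$. Hence
$$
\liminf_{m\to\infty}\langle g_n,z_m-x\rangle\ge\beta d\|g_n\|.
$$
Expanding the right side of $d(x+tg_n)^2\le\liminf_m\|z_m-x-tg_n\|^2$ gives \eqref{desc}.
\end{proof}

The scheme will be justified in two cases. In each of them we fix an integer $\ell$ and attach a map $T_\bn$ to every $\ell$-tuple $\bn=(n_1,\dots,n_\ell)$ of indices.

\medskip
\noindent{\bf Case A:} $c<\pi/2$. Put $\omega:=\frac14\cos c$, choose $\ell$ with $(1-\omega^2)^\ell\le\frac1{36}$, and let
$$
T_\bn:=T_{n_\ell}\circ\dots\circ T_{n_1},\qquad T_n:=(1-\omega)I+\omega V_n.
$$

\noindent{\bf Case B:} $c$ is arbitrary and $F$ is weakly closed, that is, $u_k\rightharpoonup u$ and $F(u_k)\to g$ imply $F(u)=g$. Choose $\ell\ge20(1+c)^2$, and let
$$
T_\bn:=\frac1\ell(V_{n_1}+\dots+V_{n_\ell}).
$$

Put $C:=\ell c^\ell$. In both cases $T_\bn$ is $C$-Lipschitz and
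\begin{equation}
\label{move}
\|T_\bn x-x\|\le C\max_i\|V_{n_i}(x)-x\|.
\end{equation}
In Case A this follows by induction from $\|T_nv-x\|\le c\|v-x\|+\|T_nx-x\|$. In the same way, if each evaluation of a map $V_n$ is in error by at most $e$, then the computed value of $T_\bn x$ is in error by at most $Ce$.

\begin{lem}
\label{half}
In Cases A and B, if $\rho(x)<\infty$, then $\rho(T_\bn x)\le\frac12\rho(x)$ for some $\bn$.
\end{lem}

\begin{proof}
Points of $\cN$ are fixed by all $V_n$, so we may assume that $d:=d(x)>0$.

In Case A apply Lemma~\ref{descent} with $\beta=3\omega$ and $t=\omega$. For large $n$,
$$
d(T_nx)^2\le d^2-6\omega^2d\|g_n\|+\omega^2\|g_n\|^2\le d^2-3\omega^2d\|g_n\|\le(1-\omega^2)d^2.
$$
Choosing $n_1,\dots,n_\ell$ one after another, we get $d(T_\bn x)\le d/6$. By \eqref{equiv}, $\rho(T_\bn x)\le d/2\le\rho(x)/2$.

In Case B we use the Banach--Saks argument. A subsequence of $V_n(x)$ converges weakly to some $y$, and $y\in\cN$ because $F(V_n(x))\to f$. Along this subsequence the vectors $h_n:=V_n(x)-y$ tend weakly to zero, and $\|h_n\|\le2\rho(x)$. Choose $n_1,\dots,n_\ell$ successively so that $|\langle h_{n_i},h_{n_j}\rangle|\le\rho(x)^2/\ell$ for $i\ne j$. Then $\|T_\bn x-y\|^2\le5\rho(x)^2/\ell$, and \eqref{equiv} gives
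$$
\rho(T_\bn x)\le(1+c)\|T_\bn x-y\|\le\rho(x)/2.
$$
\end{proof}

The values $V_n(x)$ are approximated by the damped Newton method. Put $G(v):=F(v)+a_n(v-x)-f_\delta$, and let
\begin{equation}
\label{newton}
v_{j+1}=v_j-t_j\big(F'(v_j)+a_nI\big)^{-1}G(v_j),\qquad v_0=x,
\end{equation}
where $t_j$ is the largest of the numbers $1,\frac12,\frac14,\dots$ for which $\|G(v_{j+1})\|\le(1-t_j/2)\|G(v_j)\|$.

\begin{lem}
\label{newt}
After finitely many steps \eqref{newton} one has $\|G(v_j)\|\le\delta$. The first such iterate, denoted by $\tilde V_n(x)$, satisfies
\begin{equation}
\label{err}
\|\tilde V_n(x)-V_n(x)\|\le2c\delta/a_n.
\end{equation}
\end{lem}

\begin{proof}
The inverse of $G$ is Lipschitz and $\|G(v_j)\|\le\|G(v_0)\|$. So all iterates and trial points lie in a fixed ball, on which $\|F''\|\le M_2$. By Taylor's formula, a step of size $t$ gives a residual of norm at most
$$
(1-t)\|G(v_j)\|+\frac{M_2c^2t^2}{2a_n^2}\|G(v_j)\|^2.
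$$
Hence $\inf_jt_j>0$ and $G(v_j)\to0$. Estimate \eqref{err} follows from \eqref{basic}.
\end{proof}

\subsection{Main results}

We begin with a solvability criterion and a two-sided error bound.

\begin{thm}
\label{exist}
Assume \eqref{res} with $c<\pi/2$, and let $x\in H$. Equation \eqref{eq} is solvable if and only if the sequence $V_n(x)$ is bounded. In that case
\begin{equation}
\label{bound}
\frac{\rho(x)}{1+c}\le\dist(x,\cN)\le\frac{\rho(x)}{\cos c}.
\end{equation}
\end{thm}

\begin{proof}
Since $d(x)\le\dist(x,\cN)$, the necessity and the first inequality follow from \eqref{equiv}.

Conversely, let $\rho(x)<\infty$. Fix $0<\tau<\beta<\cos c$ and put $q:=(1-2\tau\beta+\tau^2)^{1/2}<1$. By Lemma~\ref{descent} there are points $x_0=x,x_1,x_2,\dots$ with
$$
\|x_{j+1}-x_j\|=\tau d(x_j),\qquad d(x_{j+1})\le q\,d(x_j).
$$
They converge to a point $y$ with $d(y)=0$ and $\|y-x\|\le\tau d(x)/(1-q)$. Thus $y\in\cN$. Letting $\tau\to0$ and then $\beta\to\cos c$, we get $\dist(x,\cN)\le d(x)/\cos c\le\rho(x)/\cos c$.
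\end{proof}

\begin{rem}{\rm
By \eqref{reg} and \eqref{fix}, $\|F(V_n(0))-f\|\le c\|F(0)-f\|$. So if $c<\pi/2$ and $\|F(u)\|\to\infty$ as $\|u\|\to\infty$, then $F$ is surjective. For smooth operators this extends the Minty--Browder theorem.
}\end{rem}

We now describe the scheme. It moves the center $x$ in \eqref{reg}, and accepts a move only if the whole computed regularization path stays close to the new center.

Fix $\gamma\in(0,1)$ and $u_0\in H$. For small $\delta$, let $n_\delta$ be the largest $n$ with $a_n\ge\delta^\gamma$, and put
$$
\epsilon_\delta:=\delta^{(1-\gamma)/2},\qquad
\tilde\rho(x):=\max_{n\le n_\delta}\|\tilde V_n(x)-x\|.
$$
Let $\tilde T_\bn$ be $T_\bn$ with each $V_n$ replaced by $\tilde V_n$. Order the tuples $\bn$ by their largest entry, and lexicographically when the largest entries agree. Let $r_0$ be the smallest positive integer with $\tilde\rho(u_0)\le r_0+\epsilon_\delta$, and put $r_k:=2^{-k}r_0$. Given $u_k$, set
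\begin{equation}
\label{scheme}
u_{k+1}:=\tilde T_\bn u_k,
\end{equation}
where $\bn$ is the first tuple with entries at most $n_\delta$ for which
\begin{equation}
\label{test}
\tilde\rho(\tilde T_\bn u_k)\le r_{k+1}+\epsilon_\delta.
\end{equation}
Stop, with the output $u_\delta:=u_k$, if $r_k<\epsilon_\delta$ or if no such tuple exists.

\begin{thm}
\label{main}
Assume \eqref{res}, and assume that $c<\pi/2$ or that $F$ is weakly closed. Let \eqref{eq} be solvable. For every $u_0\in H$ there is a solution $y$ such that
\begin{equation}
\label{conv}
\lim_{\delta\to0}\ \sup_{\|f_\delta-f\|\le\delta}\|u_\delta-y\|=0.
\end{equation}
The computation of $u_\delta$ takes $O(|\ln\delta|^{\ell+2})$ runs of the finite Newton process \eqref{newton}.
\end{thm}

\begin{proof}
First consider the scheme for exact data. By \eqref{equiv}, $\rho(u_0)<\infty$. Let $r_0^*$ be the smallest positive integer with $\rho(u_0)\le r_0^*$, and put $r_k^*:=2^{-k}r_0^*$ and $y_0:=u_0$. If $\rho(y_k)\le r_k^*$, then by Lemma~\ref{half} there is a first tuple $\bn_k$ with $\rho(T_{\bn_k}y_k)\le r^*_{k+1}$. Put $y_{k+1}:=T_{\bn_k}y_k$. By \eqref{move}, $\|y_{k+1}-y_k\|\le Cr_k^*$. Hence $y_k$ converges to some $y$, and
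\begin{equation}
\label{exact}
\|y_k-y\|\le2Cr_k^*.
\end{equation}
Since $d(y_k)\le r_k^*$, we have $y\in\cN$.

All estimates below are uniform in $f_\delta$. Put $e_\delta:=2c\delta/a_{n_\delta}$. Then
\begin{equation}
\label{need}
n_\delta\to\infty,\qquad e_\delta=o(\epsilon_\delta),\qquad\epsilon_\delta\to0.
\end{equation}
The functions $\rho_N(x):=\max_{n\le N}\|V_n(x)-x\|$ are $(1+c)$-Lipschitz and increase to $\rho$. By \eqref{err}, $|\tilde\rho-\rho_{n_\delta}|\le e_\delta$. Consequently, if $x$ and $r>0$ are fixed and $\|x_\delta-x\|=O(e_\delta)$, then for all sufficiently small $\delta$
\begin{equation}
\label{same}
\tilde\rho(x_\delta)\le r+\epsilon_\delta\quad\Longleftrightarrow\quad\rho(x)\le r.
\end{equation}
Indeed, if $\rho(x)\le r$, then $\tilde\rho(x_\delta)\le r+O(e_\delta)$. If $\rho(x)>r$, then $\tilde\rho(x_\delta)\to\rho(x)>r$. In particular, $r_0=r_0^*$ for small $\delta$.

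We claim that, for each fixed $k$ and all sufficiently small $\delta$, the scheme reaches $u_k$ and $\|u_k-y_k\|=O(e_\delta)$. This is clear for $k=0$. Suppose it holds for $k$. Only finitely many tuples precede $\bn_k$. For each of these, and for $\bn_k$ itself, the entries are at most $n_\delta$ when $\delta$ is small, and $\|\tilde T_\bn u_k-T_\bn y_k\|=O(e_\delta)$. By \eqref{same}, the test \eqref{test} rejects the earlier tuples and accepts $\bn_k$. Also $r_k\ge\epsilon_\delta$ for small $\delta$. The claim follows by induction.

It remains to bound the later steps. Let $e_\delta\le\epsilon_\delta$. A step from $u_j$ is made only if $r_j\ge\epsilon_\delta$, and $\tilde\rho(u_j)\le r_j+\epsilon_\delta$ by construction. Therefore \eqref{move} gives
$$
\|u_{j+1}-u_j\|\le C\big(\rho_{n_\delta}(u_j)+e_\delta\big)\le C(r_j+\epsilon_\delta+2e_\delta)\le4Cr_j.
$$
Thus $\|u_\delta-u_k\|\le8Cr_k$. Together with the claim and \eqref{exact}, this shows that
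$$
\limsup_{\delta\to0}\|u_\delta-y\|\le10Cr_k^*,\qquad\forall k,
$$
which is \eqref{conv}.

Finally, $n_\delta=O(|\ln\delta|)$ because $a_{n+1}\le a_n/2$. There are $O(|\ln\delta|)$ steps \eqref{scheme}. Each examines at most $(n_\delta+1)^\ell$ tuples, and each tuple needs $\ell+n_\delta+1$ runs of \eqref{newton}. Theorem~\ref{main} is proved.
\end{proof}

\begin{rem}{\rm
The limit $y$ need not be the solution nearest to $u_0$. If $u_0\notin\cN$, then $n_\delta$ may also be chosen by the discrepancy principle of \cite{HR}: let $n_\delta+1$ be the first $n$ with
$$
\|F(\tilde V_n(u_0))-f_\delta\|\le C_1\delta^\gamma,
$$
where $C_1>0$ is fixed. The left side differs by at most $(2c+1)\delta$ from $a_n\|V_n(u_0)-u_0\|$, which lies in $(0,a_n\rho(u_0)]$. Hence, for small $\delta$, this index exists and $a_{n_\delta}\rho(u_0)\ge C_1\delta^\gamma/2$. Moreover $n_\delta\to\infty$. So \eqref{need} holds, and the proof is unchanged.
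}\end{rem}

\section{Sharpness}

In this section all spaces are real, separable, infinite-dimensional Hilbert spaces. A map is called \emph{smooth} if it is $C^\infty$ and its derivatives of every order $j\ge1$ are bounded on the whole space. By $\cD(X)$ we denote the set of smooth maps $\Phi:X\to X$ with invertible derivative and $\sup_u\|\Phi'(u)^{-1}\|<\infty$. By Hadamard's theorem, $\cD(X)$ is a group under composition.

We write $B_r$ for the closed ball of radius $r$ centered at $0$. Neighborhoods of sets are open, and $X$ is identified with the first summand of $X\oplus X$.

\subsection{Auxiliary results}

Let $Z'\subset Z$ be bounded subsets of $X$. We say that $Z$ \emph{covers $Z'$ with constant $c_0$} if, for every $\mu>0$, there is a smooth map $R:X\to Z$ with $\|R'\|\le c_0$ and $\|R(z)-z\|\le\mu$ on $Z'$. We shall show that a tree of sets, each covering its successors, can be realized by a single operator satisfying \eqref{res}. Lemma~\ref{chart} turns $R$ into a diffeomorphism, Lemma~\ref{gadget} turns this diffeomorphism into a resolvent, and Lemma~\ref{glue} joins different scales.

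\begin{lem}
\label{chart}
Let $Z$ cover $Z'$ with constant $c_0\ge1$, and let $c_1>c_0$, $N>0$, $t>0$. There is $\Phi\in\cD(X\oplus X)$ with $\|\Phi'\|\le c_1$ which maps $B_N$ into the $t$-neighborhood of $Z$ and is the identity on the $t'$-neighborhood of $Z'$, for some $t'>0$.
\end{lem}

\begin{proof}
For $\epsilon>0$ choose a nondecreasing $C^\infty$ function $\chi_\epsilon$ on $[0,\infty)$ which vanishes exactly on an interval $[0,\epsilon']$ with $\epsilon'>0$, equals $1$ on $[\epsilon,\infty)$, and satisfies $s\chi_\epsilon'(s)\le\epsilon$. This is possible because $\int_0^\epsilon ds/s=\infty$. The map $\Sigma_\epsilon(v):=\chi_\epsilon(\|v\|)v$ is smooth, and
\begin{equation}
\label{cut}
\|\Sigma_\epsilon(v)-v\|\le\epsilon,\qquad
\|\Sigma_\epsilon'(v)-\chi_\epsilon(\|v\|)I\|\le\epsilon.
\end{equation}

Take $R$ with $\|R(z)-z\|\le\epsilon'$ on $Z'$, and put $G:=\Sigma_\epsilon\circ(R-I)$. Then $G=0$ on $Z'$, and \eqref{cut} gives
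$$
\|p+G(p)-R(p)\|\le\epsilon,\qquad\|I+G'(p)\|\le c_0+\epsilon(1+c_0).
$$
With $s=\|R(p)-p\|$ one has $\|G(p)\|=s\chi_\epsilon(s)$ and $\|G'(p)\|\le(1+c_0)(\chi_\epsilon(s)+s\chi_\epsilon'(s))$. Hence, for fixed $\epsilon$, $G'(p)\to0$ uniformly as $G(p)\to0$.

Define
$$
\Phi_0(p,q):=(p+h,\epsilon h),\qquad h:=G(p)+\epsilon q.
$$
From $\Phi_0(p,q)$ one recovers $h$, then $p$, then $q$, by smooth formulas. So $\Phi_0\in\cD(X\oplus X)$. Also $\|\Phi_0'\|\le c_0+O(\epsilon)$, and $\Phi_0(p,q)=(R(p),0)+O(\epsilon)$ on $B_N$. Fix $\epsilon<1$ so small that $\sup\|\Phi_0'\|<c_1$ and $\Phi_0(B_N)$ lies in the $t/2$-neighborhood of $Z$.

Now let $D:=\Phi_0-I$, so that $D(p,q)=(h,\epsilon h-q)$, and put $\Phi:=I+\Sigma_\mu\circ D$ with a small $\mu>0$. The map $D$ is Lipschitz and vanishes on $Z'$, so $\Phi=I$ on some $t'$-neighborhood of $Z'$. By \eqref{cut},
$$
\|\Phi-\Phi_0\|\le\mu,\qquad\|\Phi'\|\le\max\{1,\|\Phi_0'\|\}+O(\mu).
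$$
Where $\|D\|\ge\mu$, one has $\Phi'=\Phi_0'$. Where $\|D\|<\mu$, the vectors $h$, $q$ and $G(p)$ are $O(\mu)$. So, with $\chi=\chi_\mu(\|D\|)\in[0,1]$,
$$
\Phi'=\begin{pmatrix}I&\chi\epsilon I\\0&(1-\chi+\chi\epsilon^2)I\end{pmatrix}+o(1),\qquad\mu\to0.
$$
These operators have uniformly bounded inverses. Thus $\Phi$ has all the required properties when $\mu$ is small.
\end{proof}

We need a radial compression. Let $\varphi$ be a concave $C^\infty$ function on $[0,\infty)$ with $\varphi(t)=t$ for $t\le1$ and $\varphi'(t)=t^{-2}$ for $t\ge2$. Then $\varphi<3$. Put $\tau_N(z):=N\varphi(\|z\|/N)z/\|z\|$. This map is smooth, is the identity on $B_N$, and sends the complement of $B_N$ into $B_{3N}\setminus B_N$. Its derivative is self-adjoint, and
\begin{equation}
\label{tau}
0<\tau_N'(z)\le\min\{1,3N/\|z\|\}\,I.
\end{equation}
On $X\oplus X$ let $J(p,q):=(q,-p)$.

\begin{lem}
\label{gadget}
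Let $\Phi\in\cD(X)$, $\|\Phi'\|\le c_1$, $1\le c_1<c_2$, $N>0$ and $\epsilon>0$. There are $K\in\cD(X\oplus X)$ and $r\ge\max\{1,\epsilon N\}$ such that:
\begin{itemize}
\item[(a)] $K^{-1}(B_{2r})\subset\Phi(B_{3N})\times X$;
\item[(b)] $\|(I+K'(z))^{-1}\|\le c_2$ if $\|K(z)\|\le2r$;
\item[(c)] $\|K'(z)^{-1}\|\le\frac12$ if $r\le\|K(z)\|\le2r$;
\item[(d)] $K(z)=\epsilon Jz$ if $z=(p,q)\in B_N$ and $\Phi(p)=p$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\kappa\in(0,1)$ with $c_1(1+\kappa)\le c_2$ and $1+c_1\kappa<\sqrt{1+\epsilon^2}$. Then $c_1\kappa<\epsilon$. Put $M:=3c_1N/\kappa$. Let $\sigma(p,q)$ be the first component of $\tau_N(p,\kappa q)$, and define
$$
\Omega(p,q):=\big(\Phi(\sigma(p,q)),q\big),\qquad U:=\Omega\circ\tau_M,\qquad W:=I+\epsilon J-U.
$$
By \eqref{tau}, $\|\sigma_q\|\le\kappa$ and $\|\sigma_p\|\le1$ everywhere, and $\|\sigma_p\|\le1/c_1$ outside $B_M$. Therefore $\|U'\|\le c_1(1+\kappa)$ everywhere, $\|U'\|\le1+c_1\kappa$ outside $B_M$, and $U'(z)\to0$ as $\|z\|\to\infty$.

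We check that $W\in\cD(X\oplus X)$. On $B_M$,
$$
W'=\begin{pmatrix}I-\Phi'\sigma_p&\epsilon I-\Phi'\sigma_q\\-\epsilon I&0\end{pmatrix},
$$
which has a uniformly bounded inverse because $\|\Phi'\sigma_q\|\le c_1\kappa<\epsilon$. Outside $B_M$ the same is true, because $I+\epsilon J$ is $\sqrt{1+\epsilon^2}$ times an orthogonal operator and $\|U'\|\le1+c_1\kappa$.

Choose $r\ge\max\{1,\epsilon N\}$ so large that $\|U'(W')^{-1}\|\le\frac12$ wherever $\|W\|\ge r$. Change $\varphi$ for large $t$ so that $\varphi'$ is eventually a positive constant. This turns $U$ into a map $\hat U$ which agrees with $U$ near the bounded set $W^{-1}(B_{2r})$. After the change, $\tau_M'$ and $\sigma_p$ are uniformly positive definite, and $\Omega'$ is still block triangular. So $\hat U\in\cD(X\oplus X)$.

Put $K:=W\circ\hat U^{-1}$. Then $K^{-1}(B_{2r})=U(W^{-1}(B_{2r}))$, which gives (a). On this set
$$
(I+K')^{-1}=U'(I+\epsilon J)^{-1},\qquad(K')^{-1}=U'(W')^{-1},
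$$
which gives (b) and (c). For $z$ as in (d) one has $U(z)=z$ and $W(z)=\epsilon Jz\in B_r$, so $K(z)=\epsilon Jz$.
\end{proof}

The next lemma adapts the argument of Palais' disc theorem \cite{Pa}. It uses the fact that the group of invertible bounded linear operators on $X$ is connected \cite{Ku}.

\begin{lem}
\label{glue}
Let $\Psi,K\in\cD(X)$ and $r>0$. There are $b\in X$, $C_0>0$ and, for all sufficiently small $\eta>0$, maps $\Psi_\eta\in\cD(X)$ such that
$$
\Psi_\eta=b+\eta K\ \text{ on }K^{-1}(B_r),\qquad
\Psi_\eta=\Psi\ \text{ outside }K^{-1}(B_{2r}),
$$
\begin{equation}
\label{ginv}
\|\Psi_\eta'(u)^{-1}\|\le\max\{C_0,\ \eta^{-1}\|K'(u)^{-1}\|\},\qquad\forall u\in X.
\end{equation}
The map $\Psi_\eta-\Psi$ and each of its derivatives are bounded uniformly in $\eta$.
\end{lem}

\begin{proof}
Call a map $\Lambda\in\cD(X)$ with $\Lambda(0)=0$ \emph{good} if it agrees near $0$ with an element of $\cD(X)$ which is the identity outside $B_r$. Compositions of good maps are good. If $\Lambda'(0)$ is close enough to $I$, then $\Lambda$ is good. Indeed, let $\zeta$ be a fixed cutoff function, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For small $t$ the derivative of $v+\zeta(\|v\|/t)(\Lambda(v)-v)$ is within $\frac12$ of $I$. By connectedness, every invertible linear operator is a finite product of operators close to $I$. Writing $\Lambda=\Lambda'(0)\circ(\Lambda'(0)^{-1}\Lambda)$, we see that every $\Lambda\in\cD(X)$ with $\Lambda(0)=0$ is good.

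Put $b:=\Psi(K^{-1}(0))$ and $\Lambda:=\Psi\circ K^{-1}-b$. Since $\Lambda^{-1}$ is good, there are $t>0$ and $\Gamma\in\cD(X)$ such that $\Gamma=I$ outside $B_r$ and $\Lambda\circ\Gamma=I$ on $B_t$. Let $\chi$ be a nondecreasing $C^\infty$ function, equal to $0$ on $[0,r]$ and to $1$ on $[2r,\infty)$. For $\eta<\min\{1,t/r\}$ put
$$
m(v):=\eta+(1-\eta)\chi(\|v\|),\qquad Q_\eta(v):=m(v)v,\qquad
\Psi_\eta:=b+\Lambda\circ\Gamma\circ Q_\eta\circ K.
$$
The operator $Q_\eta'(v)$ is self-adjoint and $Q_\eta'(v)\ge m(v)I\ge\eta I$. So $\Psi_\eta\in\cD(X)$, and all assertions except \eqref{ginv} follow from the formula.

To prove \eqref{ginv}, let $v=K(u)$. If $\|Q_\eta(v)\|<t$, then $\Psi_\eta'(u)=Q_\eta'(v)K'(u)$, and the second bound applies. Otherwise $m(v)\ge\min\{1,t/(2r)\}$, and the first bound applies.
\end{proof}

Below, $\nu$ is a finite word in the letters $0$ and $1$, and $|\nu|$ is its length. For $\xi\in\{0,1\}^{\mathbb N}$ we write $\xi|n$ for the word formed by its first $n$ letters.

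\begin{lem}
\label{real}
Let $1\le c_0<c$, and let $Z_\nu$ be nonempty closed bounded subsets of a space $X_0$. Suppose that, for each $\nu$, the sets $Z_{\nu0}$ and $Z_{\nu1}$ are at positive distance from each other, and that $Z_\nu$ covers $Z_{\nu0}\cup Z_{\nu1}$ with constant $c_0$. Then there are a space $H\supset X_0$, a smooth map $F:H\to H$ satisfying \eqref{res} for some sequence $a_n\searrow0$, and a continuous map $f:\{0,1\}^{\mathbb N}\to H$ such that
\begin{equation}
\label{fiber}
\{u\in H:F(u)=f(\xi)\}=\bigcap_{n\ge0}Z_{\xi|n},\qquad\forall\xi.
\end{equation}
Moreover, $F(z_n)\to f(\xi)$ whenever $z_n\in Z_{\xi|n}$.
\end{lem}

\begin{proof}
Fix $c_0<c_1<c_2<c$ and $\theta\in(0,\frac13)$ with $c_2\le c(1-\theta c_2)$. Fix $N$ with $Z_\emptyset\subset B_{N-1}$. Define
$$
Y_n:=X_n\oplus X_n,\qquad X_{n+1}:=Y_n\oplus Y_n.
$$
Let $H$ be the completion of $\bigcup X_n$, and let $P_n$ be the orthogonal projection onto $X_n$. The covering relations remain true in $X_n$, because $R$ may be replaced by $R\circ P_0$. Let $L_0:=I$ on $X_0$, and let $L_{n+1}$ be the operator $J$ of $Y_n\oplus Y_n$.

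\medskip
{\it Step 1: preliminary choices.} By Lemma~\ref{chart} we can choose, inductively, numbers $1=t_0>t_1>\dots\to0$ and maps $\Phi_\nu\in\cD(Y_n)$, $|\nu|=n$, with these properties:
\begin{itemize}
\item the $t_n$-neighborhoods of the sets $Z_\nu$, $|\nu|=n$, are disjoint;
\item $\|\Phi_\nu'\|\le c_1$, and $\Phi_\nu(B_{6N})$ lies in the $t_n$-neighborhood of $Z_\nu$;
\item $\Phi_\nu=I$ on the $t_{n+1}$-neighborhood of $Z_{\nu0}\cup Z_{\nu1}$ in $Y_n$.
\end{itemize}
For each $\nu$ of length $n$ apply Lemma~\ref{glue} in $Y_n$ with
$$
\Psi=L_n\oplus I,\qquad K=\Phi_\nu^{-1},\qquad r=3N.
$$
Let $G_{n,\eta}$ be the sum over these $\nu$ of the differences $\Psi_\eta-\Psi$. Let $C_n$ bound $G_{n,\eta}$ and its derivatives up to order $n+1$, for all small $\eta$.

Next choose $\epsilon_n>0$ with
\begin{equation}
\label{eps}
(C_{n+1}+N+2)\epsilon_n\le\theta\,2^{-n-1}.
\end{equation}
Lemma~\ref{gadget}, applied to $\Phi_\nu$ and $\epsilon_n$, gives $K_\nu\in\cD(X_{n+1})$ and $r_\nu$. Apply Lemma~\ref{glue} in $X_{n+1}$, calling the parameter $\eta'$, with
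$$
\Psi=\Phi_\nu^{-1}\oplus I,\qquad K=K_\nu,\qquad r=r_\nu.
$$
Let $\tilde G_{n,\eta'}$ be the sum over $|\nu|=n$ of the differences $\Psi_{\eta'}-\Psi$. In both sums the terms have disjoint supports; for the second sum this follows from Lemma~\ref{gadget}(a).

\medskip
{\it Step 2: the induction.} We construct $F_n\in\cD(X_n)$ and $\alpha_n>0$ such that
\begin{equation}
\label{ind}
F_n-\alpha_nL_n\ \text{ is constant on the $t_n$-neighborhood of each }Z_\nu,\quad|\nu|=n.
\end{equation}
Start with $F_0=I$ and $\alpha_0=1$. Given $F_n$, choose $\eta<1$ so small that $\eta\tilde G_{n,\eta'}$ and its derivatives up to order $n+1$ are bounded by $1$ for all small $\eta'$. Put
$$
\tilde F:=(F_n\oplus\alpha_nI)+\alpha_nG_{n,\eta}.
$$
By \eqref{ind}, on the $t_n$-neighborhood of $Z_\nu$ this map is a constant plus $\alpha_n\Psi_\eta$, where $\Psi_\eta$ is the map glued in for $\nu$. Outside the sets $\Phi_\nu(B_{6N})$ it equals $F_n\oplus\alpha_nI$. Hence $\tilde F\in\cD(Y_n)$, and $\tilde F-\alpha_n\eta\Phi_\nu^{-1}$ is constant on $\Phi_\nu(B_{3N})$. Now put
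$$
F_{n+1}:=(\tilde F\oplus\alpha_n\eta I)+\alpha_n\eta\tilde G_{n,\eta'},\qquad a_n:=\alpha_n\eta\eta'.
$$
By Lemma~\ref{gadget}(a) the same reasoning applies again. It shows that $F_{n+1}\in\cD(X_{n+1})$ and that, for some $b_\nu\in X_{n+1}$,
\begin{equation}
\label{inner}
F_{n+1}=b_\nu+a_nK_\nu\quad\text{on }K_\nu^{-1}(B_{r_\nu}).
\end{equation}

Outside the sets in \eqref{inner}, estimate \eqref{ginv} and Lemma~\ref{gadget}(c) bound $\|(F_{n+1}')^{-1}\|$ by the larger of $1/(2a_n)$ and a constant independent of $\eta'$. Fix $\eta'<1$ so small that the first number is the larger. Then $\|a_n(F_{n+1}'+a_nI)^{-1}\|\le1$ outside these sets. On these sets we use Lemma~\ref{gadget}(b). Altogether,
\begin{equation}
\label{level}
\|a_n(F_{n+1}'(u)+a_nI)^{-1}\|\le c_2,\qquad\forall u\in X_{n+1}.
\end{equation}
By \eqref{inner} and Lemma~\ref{gadget}(d),
\begin{equation}
\label{core}
F_{n+1}(z)=b_\nu+a_n\epsilon_nL_{n+1}z
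\end{equation}
on the $t_{n+1}$-neighborhood of $Z_{\nu0}\cup Z_{\nu1}$. This is \eqref{ind} for $n+1$, with $\alpha_{n+1}:=a_n\epsilon_n$. Note that $a_{n+1}\le\alpha_{n+1}\le a_n/2$.

\medskip
{\it Step 3: the limit.} Extend $F_n$ to $H$ as $F_n\circ P_n$. Estimate \eqref{level} then holds on $H$, since $c_2\ge1$. The difference $F_{m+1}-F_m$ is the sum of two parts. The first is linear, has norm at most $\alpha_m$, vanishes on $X_m$, and takes values orthogonal to $X_m$. The second is bounded by $(C_m+1)\alpha_m$, together with its derivatives up to order $m+1$. By \eqref{eps},
$$
\sum_{m\ge n+1}(C_m+2)\alpha_m\le\theta a_n.
$$
Hence $F:=\lim F_n$ exists and is smooth, and
\begin{equation}
\label{tail}
\|F'-F_{n+1}'\|\le\theta a_n,\qquad\|P_{n+1}F-F_{n+1}\|\le\theta a_n.
\end{equation}
Also $\|F(z)-F_{n+1}(z)\|\le\theta a_n$ for $z\in X_0$. From \eqref{level} and \eqref{tail} we get
$$
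\|a_n(F'(u)+a_nI)^{-1}\|\le\frac{c_2}{1-\theta c_2}\le c,
$$
which is \eqref{res}.

\medskip
{\it Step 4: the solutions.} By \eqref{core} and \eqref{eps},
$$
\|F(z)-b_\nu\|\le2\theta a_n,\qquad z\in Z_{\nu0}\cup Z_{\nu1},\quad|\nu|=n.
$$
So the closures of the nested sets $F(Z_{\xi|n})$ shrink to a point $f(\xi)$, and $\|f(\xi)-b_{\xi|n}\|\le2\theta a_n$. This proves the continuity of $f$, the last assertion of the lemma, and the inclusion $\supset$ in \eqref{fiber}.

Conversely, let $F(u)=f(\xi)$ and $\nu=\xi|n$. By \eqref{tail},
$$
\|F_{n+1}(P_{n+1}u)-b_\nu\|\le3\theta a_n\le a_nr_\nu.
$$
The map $F_{n+1}$ is injective on $X_{n+1}$, and by \eqref{inner} it sends $K_\nu^{-1}(B_{r_\nu})$ onto the ball of radius $a_nr_\nu$ about $b_\nu$. Hence
$$
P_{n+1}u\in K_\nu^{-1}(B_{r_\nu})\subset\Phi_\nu(B_{3N})\times Y_n.
$$
Thus the projection of $u$ onto $Y_n$ is within $t_n$ of $Z_{\xi|n}$. These projections converge to $u$, and the sets $Z_{\xi|n}$ are closed and nested. So $u$ belongs to all of them. Lemma~\ref{real} is proved.
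\end{proof}

\subsection{Main results}

Let $\mathcal F\subset F(H)$. A \emph{regularizing algorithm on $\mathcal F$} is any map $\mathcal R:H\times(0,\infty)\to H$ such that
\begin{equation}
\label{algo}
\lim_{\delta\to0}\ \sup_{\|g-f\|\le\delta}\dist\big(\mathcal R(g,\delta),F^{-1}(f)\big)=0,\qquad\forall f\in\mathcal F.
\end{equation}
It may depend on $F$ and $\mathcal F$ in an arbitrary way. Theorem~\ref{main} provides such an algorithm on all of $F(H)$ when $c<\pi/2$.

\begin{thm}
\label{sharp}
Let $c>\pi/2$ and $H=\ell^2$.
\begin{itemize}
\item[(i)] There are a smooth operator $F$ and a sequence $a_n\searrow0$ satisfying \eqref{res}, and a compact set $\mathcal F\subset F(H)$, such that no regularizing algorithm on $\mathcal F$ exists. For each $f\in\mathcal F$, equation \eqref{eq} has one or two solutions.
\item[(ii)] There are a smooth operator $F$ and a sequence $a_n\searrow0$ satisfying \eqref{res}, and $f\in H$, such that the sequence $V_n(x)$ is bounded for every $x$, but \eqref{eq} has no solution.
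\end{itemize}
\end{thm}

\begin{proof}
Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$, and let $E_n$ be the closed span of the $e_j$ with $j>2n$. We define two trees of spheres, all contained in the unit sphere. For $|\nu|=n$ let
$$
A^1_\nu:=\{o_\nu+\varrho_\nu w:\ w\in E_n,\ \|w\|=1\},\qquad
A^2_\nu:=\{w\in\mathbb Re_{j(\nu)}\oplus E_n:\ \|w\|=1\}.
$$
Here $o_\emptyset=0$, $\varrho_\emptyset=1$ and $j(\emptyset)=0$. Appending the letter $0$ leaves $o_\nu$, $\varrho_\nu$ and $j(\nu)$ unchanged, while
$$
o_{\nu1}:=o_\nu+\tfrac{\sqrt3}{2}\varrho_\nu e_{2n+2},\qquad
\varrho_{\nu1}:=\varrho_\nu/2,\qquad j(\nu1):=2n+2.
$$
If $\xi$ has infinitely many ones, then $\bigcap_nA^1_{\xi|n}$ is a single point and $\bigcap_nA^2_{\xi|n}$ is empty. If $\xi$ has finitely many ones, then the first intersection is empty and the second has the form $\{\pm e_j\}$.

For $i=1,2$, both $A^i_{\nu0}$ and $A^i_{\nu1}$ lie in the equator $A^i_\nu\cap e_{2n+1}^\perp$. Write $A^i_\nu$ as the sphere with center $o$ and radius $\varrho$ in $o+E$, where $o\perp E$. Let $P$ be the orthogonal projection onto $E\cap e_{2n+1}^\perp$. Following Baillon \cite{Ba}, put
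$$
R^i(x):=o+\varrho\Big(\cos\big(\tfrac\pi2\|\zeta\|\big)e_{2n+1}
+\sin\big(\tfrac\pi2\|\zeta\|\big)\frac{\zeta}{\|\zeta\|}\Big),\qquad
\zeta:=\frac{P\tau_1(x)}{\varrho}.
$$
This map is smooth, takes values in $A^i_\nu$, and fixes the equator. The expression in the large parentheses is the exponential map of the unit sphere, evaluated at $\frac\pi2\zeta$, and the exponential map is $1$-Lipschitz. By \eqref{tau},
$$
\|(R^i)'(x)\|\le\tfrac\pi2\min\{1,3/\|x\|\}.
$$
The derivative of order $j$ is $O(\|x\|^{-j})$ at infinity, because this is true of $\tau_1$. Therefore, for $0<s\le1$, the map $g^i(s,x):=sR^i(x/s)$ satisfies
\begin{equation}
\label{g}
\|g^i_x\|\le\pi/2,\qquad\|g^i_s\|\le1+3\pi/2<6,
\end{equation}
and all its derivatives are bounded when $s$ is bounded away from $0$.

Let $I_\nu$ be the closed intervals in the construction of the Cantor set. Choose $L$ with $c_0:=\pi/2+12/L<c$. In $X_0:=\mathbb R^2\oplus\ell^2\oplus\ell^2$ define
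$$
Z_\nu:=\big\{\big(t,\,Ls,\,sw_1,\,(1-s)w_2\big):\ t\in I_\nu,\ 0\le s\le1,\ w_1\in A^1_\nu,\ w_2\in A^2_\nu\big\}.
$$
These sets are closed and bounded, and $Z_{\nu0}$, $Z_{\nu1}$ are subsets of $Z_\nu$ at positive distance from each other.

To verify the covering property, let $\mu>0$. Take smooth $1$-Lipschitz functions $\bar t(t)$ and $\bar s(s)$ on $\mathbb R$. The first takes values in $I_\nu$ and is within $\mu$ of the identity on $I_\nu$. The second takes values in a compact subset of $(0,1)$ and is within $\mu$ of the identity on $[0,1]$. Put
$$
R(t,Ls,x_1,x_2):=\big(\bar t,\ L\bar s,\ g^1(\bar s,x_1),\ g^2(1-\bar s,x_2)\big).
$$
This is a smooth map into $Z_\nu$, and $\|R'\|\le c_0$ by \eqref{g}. For $w$ on the equator one has $g^i(s,sw)=sw$; also $\|g^i(s,0)\|=s$. Together with \eqref{g}, this shows that $R$ moves the points of $Z_{\nu0}\cup Z_{\nu1}$ by $O(\mu)$. Thus Lemma~\ref{real} applies. It gives $F$ and $f(\xi)$ in a separable Hilbert space, which we identify with $\ell^2$.

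Let $\mathcal F$ be the set of all $f(\xi)$, and let $s(u)$ be the second coordinate of $P_0u$ divided by $L$. By \eqref{fiber}:
\begin{itemize}
\item if $\xi$ has infinitely many ones, then $F(u)=f(\xi)$ has one solution, and $s(u)=1$;
\item if $\xi$ has finitely many ones, then there are two solutions, and $s(u)=0$ for both.
\end{itemize}

Suppose that $\mathcal R$ satisfies \eqref{algo}. Let $\Xi_m$ be the set of $\xi$ for which
$$
\|g-f(\xi)\|\le\delta\le1/m\quad\Longrightarrow\quad s(\mathcal R(g,\delta))\ge1/2.
$$
Every $\xi$ with infinitely many ones lies in some $\Xi_m$, and the other sequences form a countable set. By Baire's theorem, some $\Xi_m$ is dense in a nonempty open set. This open set contains a sequence $\xi^*$ with finitely many ones. For each $\delta\le1/m$, by the continuity of $f$, there is $\xi\in\Xi_m$ with $\|f(\xi^*)-f(\xi)\|\le\delta$. Hence $s(\mathcal R(f(\xi^*),\delta))\ge1/2$ for all $\delta\le1/m$. This contradicts \eqref{algo} for $f(\xi^*)$, and (i) follows.

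For (ii), apply Lemma~\ref{real} to $Z_\nu:=I_\nu\times A^1_\nu$, with $c_0=\pi/2$ and $R(t,x)=(\bar t,R^1(x))$. Take $\xi=(0,0,\dots)$ and $f=f(\xi)$. By \eqref{fiber} there is no solution. Any points $z_n\in Z_{\xi|n}$ form a bounded sequence with $F(z_n)\to f$. So $d(x)<\infty$, and $\rho(x)<\infty$ by \eqref{equiv}. Theorem~\ref{sharp} is proved.
\end{proof}

Finally, we show that the center in \eqref{reg} cannot be kept fixed once $c>1$.

\begin{thm}
\label{lavr}
For every $c>1$ there is an injective, weakly sequentially continuous $C^2$ operator $F$, with $F'$ and $F''$ bounded on bounded sets, which has the following properties. The bound $\|(F'(u)+aI)^{-1}\|\le c/a$ holds for all $u$ and all $a>0$. One has $F(0)=0$, but for some $x$ the solutions $v_a$ of $F(v_a)+a(v_a-x)=0$ satisfy $\inf_{a>0}\|v_a\|>0$.
\end{thm}

\begin{proof}
Let $H=\mathbb R\oplus L^2(\mathbb R)$, and let $A$ be multiplication by $\min\{1,e^{2\lambda}\}$, $\lambda\in\mathbb R$. Take $\psi\in C_0^\infty(-1,1)$ with $\|\psi\|=1$, and put $\epsilon:=(c-1)/(1+\|\psi'\|)$. Define
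$$
h(t):=\epsilon t\,\psi(\cdot-\ln|t|),\quad h(0):=0,\qquad
F(s,q):=\big(s^3,\ Aq-h(s^3)\big).
$$
The first two derivatives of $h(s^3)$ are $O(s^2)$ and $O(|s|)$, so $F$ has the stated smoothness. Clearly $F$ is injective and weakly sequentially continuous.

The operator $a(F'+aI)^{-1}$ is block triangular, and its diagonal blocks have norm at most $1$. Its off-diagonal block vanishes for $s=0$, and otherwise equals
$$
a(A+aI)^{-1}h'(s^3)\,\frac{3s^2}{3s^2+a}.
$$
Since $\|h'\|\le c-1$, the resolvent bound follows.

Let $x=(1,0)$ and $v_a=(s,q)$. Then $t:=s^3=a(1-s)$. So $s\in(0,1)$ increases with $a$, and $t/a\to1$ as $a\to0$. Further, $q=(A+aI)^{-1}h(t)$, and $A\le e^2t^2=o(a)$ on the support of $h(t)$. Hence $\|q\|\to\epsilon$ as $a\to0$. Thus $\|q\|$ is bounded below for small $a$, and $s$ is bounded below for the remaining $a$. Theorem~\ref{lavr} is proved.
\end{proof}

\begin{rem}{\rm
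The convergence proof in \cite{HR} rests on the estimate $\|u_n-v_{a_n}\|=O(a_n)$. In the example of Theorem~\ref{lavr}, no iteration satisfying this estimate converges to the solution, even for exact data.
}\end{rem}

\end{document}
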